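# Maximizing the Cramér–Rao Bound with Constrained Additive Noise: Convex on Ellipsoids, NP-Hard on Boxes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The problem of choosing bounded additive noise that maximizes the trace of the inverse Fisher information matrix is considered. Farokhi and Sandberg posed this problem for database privacy and replaced it with a relaxation because it is not convex. Whether the nonconvexity is a real obstacle is shown to depend on the constraint set. On an ellipsoid, the problem reduces to a finite-dimensional convex program, and its nonlinear optimality equation is sufficient. The optimal noise is unique, and a water-filling rule decides whether it exists. The relaxation is exact for balls and for no other ellipsoid. On a box, the optimal value is NP-hard to approximate, even for queries close to the identity. The main tool is a new spectral inequality: the fundamental frequency of a quadratically convex set is a norm in the reciprocals of its coordinate stretchings.

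## 1 Introduction

A server can protect a database by adding noise to its responses. In applications such as smart metering, the noise must respect a hard limit on its amplitude or its energy. Farokhi and Sandberg [1] measure the resulting privacy by $\operatorname{Tr}(\mathcal I^{-1})$, where $\mathcal I$ is the Fisher information matrix. This is the Cramér–Rao bound on the error of an unbiased adversary. They derive a nonlinear partial differential equation that a maximizer must satisfy and observe that it need not be sufficient. They then minimize $\operatorname{Tr}(\mathcal I)$ instead, which is a convex problem.

This paper asks whether the original problem is really harder than its relaxation. The two most common constraints give opposite answers.

For an energy constraint, that is, an ellipsoid, the problem has a hidden convex structure. Every solution of the nonlinear equation is the unique global maximizer. An axis receives noise exactly when its squared half-length exceeds the optimal value. In the plane, for instance, a maximizer exists if and only if the ratio of the long axis to the short one is less than $\pi$. The optimal value can be computed to any fixed relative accuracy in polynomial time. For an amplitude constraint, that is, a box, this is impossible unless P = NP.

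The convexity theorem behind the first answer holds for a larger class of sets. It also identifies the constraints under which the privacy levels achievable by several individuals form a convex region.

The densities of least Fisher information on an interval and on a ball are classical [2]. Later studies of privacy-preserving noise continue to use the trace relaxation [3], or treat a bound on the Fisher matrix as a given constraint [4]. I know of no earlier solution of the unrelaxed problem, even on a disc.

The closest mathematical results concern the first Dirichlet eigenvalue $\lambda_1$. Brascamp and Lieb [5] proved its convexity under Minkowski addition. Faifman and Polterovich [6] recently proved that $t\mapsto\lambda_1(D^tK)$ is log-convex for every convex body $K$ and positive definite $D$, building on the Gaussian B-theorem [7]. This does not suffice here, because the constraint of the reduced problem is not convex in logarithmic coordinates. Theorem 1 below is a stronger statement for the quadratically convex sets of [8]. Its proof combines variations by transport [9] with the $L^2$ method of [7].

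Section 2 states the problems, and Section 3 gives the results. Section 4 treats dynamic estimation, Section 5 discusses spectral consequences, and Section 6 concludes. All proofs are in the appendices.

## 2 Background and Problem Formulation

The server holds $x\in\mathbb R^n$ and releases $y=Cx+w$. As in [1, Theorem 1], the law of $w$ does not depend on $x$. The matrix $C$ is invertible until Section 4; with fewer responses than entries, the Fisher matrix would be singular.

The noise lies in a bounded open convex set $\mathcal W$. A *policy* is a density $\gamma=u^2$ with $0\le u\in H_0^1(\mathcal W)$ and $\|u\|=1$, where $\|\cdot\|$ is the $L^2$ norm. This class includes the smooth policies of [1] that have finite information. Define
$$J(\gamma)=4\int\nabla u\,\nabla u^\top dw,\qquad \mathcal I=C^\top J(\gamma)C .$$

**Problem 1.** Maximize $\operatorname{Tr}(\mathcal I^{-1})$ over all policies. The supremum is denoted by $P$.

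**Problem 2.** Minimize $\operatorname{Tr}(\mathcal I)$ over all policies.

Replacing $\mathcal W$ by $C^{-1}\mathcal W$ reduces both problems to $C=I$. The optimality condition for Problem 1 in [1] then reads
$$\operatorname{Tr}\big(J(u^2)^{-2}D^2u\big)+\mu u=0,\quad u>0\ \text{ in }\mathcal W,\qquad u\in H^1_0(\mathcal W),\quad\|u\|=1, \tag{1}$$
for some $\mu\in\mathbb R$.

Three standard facts are used. First, $J(\gamma)$ is convex in $\gamma$. Second, on $(-1,1)$ one has $J\ge\pi^2$, with equality only for $\cos^2(\pi w/2)$. Third, let $\gamma_1$ be the marginal density of a block of coordinates. Data processing [10] gives, for the corresponding diagonal blocks,
$$J(\gamma_1)\preceq J(\gamma)_{11},\qquad \big(J(\gamma)^{-1}\big)_{11}\preceq J(\gamma_1)^{-1}. \tag{2}$$

For $b\in\mathbb R^n$, define the *frequency*
$$\omega(b)=\inf\big\{\|\operatorname{diag}(b)\nabla u\|:\ u\in H_0^1(\mathcal W),\ \|u\|=1\big\}.$$
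If all $b_i>0$, then $\omega(b)^2=\lambda_1(\operatorname{diag}(b)^{-1}\mathcal W)$. In this case there is a unique positive minimizer, called the *ground state* for $b$.

**Definition 1.** The set $\mathcal W$ is *quadratically convex* if
$$\mathcal W=\{w:h(w_1^2,\dots,w_n^2)<1\},\qquad h(s)=\max_{c\in\mathcal C}c^\top s,$$
for a compact $\mathcal C\subset\mathbb R^n_{\ge0}$. Equivalently, $\mathcal W$ is invariant under sign changes and $\{(w_1^2,\dots,w_n^2):w\in\overline{\mathcal W}\}$ is convex.

Examples are axis-parallel ellipsoids, $\ell_p$ balls with $p\ge2$, and their intersections.

## 3 Privacy-Preserving Policy

As an infimum of convex functions, $\omega$ has no evident reason to be convex. The first theorem shows that it is.

**Theorem 1.** *If $\mathcal W$ is quadratically convex, then $\omega$ is a norm on $\mathbb R^n$.*

*Proof.* See Appendix B. ∎

**Example 1 (Sharing a Noise Budget).** Each of $n$ households has a record in $\mathbb R^d$, which is released with noise $w_i\in\mathbb R^d$. The noises must satisfy $(|w_1|,\dots,|w_n|)\in\mathcal W$, where $\mathcal W$ is invariant under sign changes. An unbiased adversary who knows all other records has mean square error at least $d^2/\operatorname{Tr}(J_{ii})$ on record $i$. Let $\mathcal R_d$ be the closure of the set of positive vectors $v$ for which some policy has $d^2/\operatorname{Tr}(J_{ii})\ge v_i$ for all $i$. Randomizing between two policies guarantees only the harmonic means of their privacy levels. The next corollary says when the arithmetic means are achievable. ♦

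**Corollary 1.** *The regions $\mathcal R_d$ are convex for all $d\ge1$ if and only if $\mathcal W$ is quadratically convex.*

*Proof.* See Appendix C. ∎

Now let $\mathcal W$ be an ellipsoid. After the reduction to $C=I$ and a rigid motion,
$$\mathcal W=\Big\{w:\sum_i w_i^2/a_i^2<1\Big\},\qquad a_1\ge\dots\ge a_n>0. \tag{3}$$
Let $P_k$ be the optimal value for the $k$-dimensional ellipsoid with semi-axes $a_1,\dots,a_k$. Thus $P_n=P$. Set $P_0=0$.

**Theorem 2.** *Let $\mathcal W$ be the ellipsoid (3), and let $\omega$ be the frequency of the unit ball.*

*(i) The convex program*
$$\min\{\omega(b):\ b\ge0,\ a^\top b=1\} \tag{4}$$
*has a unique solution $b^*$, and $P=1/(4\omega(b^*)^2)$. Moreover,*
$$b_i^*>0\iff a_i^2>P. \tag{5}$$

*(ii) Problem 1 has a solution if and only if $a_n^2>P$, or equivalently $a_n^2>P_{n-1}$. The solution is then unique. It is the square of the normalized first Dirichlet eigenfunction of $-\sum_i(a_ib_i^*)^2\partial_i^2$ on $\mathcal W$. In all cases $P=P_k$, where $k$ is the number of indices with $a_i^2>P$.*

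*(iii) If $u$ satisfies (1), then $u^2$ is the solution of Problem 1.*

*Proof.* See Appendix D. ∎

**Remark 1 (Water-Filling).** The water level in (5) is the optimal privacy itself. If $k<n$, the supremum is approached by slightly shrinking the optimal noise on the $k$ longest axes and adding vanishing noise on the others. The remaining coordinates are disclosed exactly in the limit. A designer who needs to protect every entry should therefore use the region of Example 1.

Let $j_n$ be the first positive zero of the Bessel function $\mathsf J_{n/2-1}$, so that $j_n^2$ is the first Dirichlet eigenvalue of the unit ball. Put $\kappa_n=n^2/(4j_n^2)$. The classical estimate $j_n=n/2+O(n^{1/3})$ gives $\kappa_n=1-O(n^{-2/3})$.

**Corollary 2.** *(i) On the ball of radius $r$, $P=\kappa_nr^2$, and the unique solution of Problem 1 is*
$$\gamma^*(w)\propto|w|^{2-n}\,\mathsf J_{n/2-1}(j_n|w|/r)^2 .$$

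*(ii) The solution of Problem 2 on the ellipsoid (3) solves Problem 1 if and only if the ellipsoid is a ball.*

*(iii) For the ellipse with $a=(1,\varepsilon)$, Problem 1 has a solution if and only if $\varepsilon>1/\pi$. For $\varepsilon\le1/\pi$, $P=1/\pi^2$. The solution of Problem 2 achieves at most $2\varepsilon+\varepsilon^2$.*

*Proof.* See Appendix E. ∎

The relaxation can thus lose an unbounded factor already in the plane. On the other hand, a bounded number of axes carries almost all the optimal privacy in every dimension.

**Corollary 3.** *For every ellipsoid and $1\le k\le n$, $\kappa_kP\le P_k\le P$. For each fixed $\varepsilon>0$, $P$ can be computed with relative error $\varepsilon$ in polynomial time from rational descriptions of $C$ and the ellipsoid.*

*Proof.* See Appendix E. ∎

A box is quadratically convex, but Theorem 1 controls only the diagonal of $J$. For an ellipsoid, rotations remove the other entries. For a box, those entries can encode a maximum cut.

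**Theorem 3.** *Let $\mathcal W=(-1,1)^n$, $Q=(CC^\top)^{-1}$ and $\mathcal M=\max_{s\in\{\pm1\}^n}s^\top Qs$.*

*(i) $\mathcal M/\pi^2\le P\le\mathcal M/(2\pi)$. If $C$ is diagonal, then $\prod_i\cos^2(\pi w_i/2)$ solves Problem 1.*

*(ii) For every $\theta>0$ there is $\varepsilon>0$ such that computing $P$ with relative error $\varepsilon$ is NP-hard, even for rational $C$ within distance $\theta$ of the identity in operator norm.*

*Proof.* See Appendix F. ∎

## 4 Extensions to Dynamic Estimation

Let $x[k+1]=\Phi x[k]$ and $y[k]=Cx[k]+w[k]$ for $0\le k\le T$, where $x[0]$ is private and $C$ may be rectangular. Stacking the responses gives $y=\Psi x[0]+w$ and $\mathcal I=\Psi^\top J\Psi$. Assume that the observability Gramian $G=\Psi^\top\Psi$ is invertible. In [1], the mean energy of the noise is penalized. Here the hard constraint $|w|<r$ is imposed.

**Proposition 1.** *The supremum of $\operatorname{Tr}(\mathcal I^{-1})$ equals the value $P$ of Theorem 2 for the ellipsoid $\{z:z^\top Gz<r^2\}$.*

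*Proof.* See Appendix G. ∎

By (5), the optimal perturbation acts on an eigendirection of $G$ exactly when its eigenvalue is below $r^2/P$.

**Example 2 (Traffic Crowd-Sensing).** For the vehicle model of [1], $\Psi$ has rows $(1,k)$, $0\le k\le T$. For $T\ge1$,
$$\frac{(\operatorname{Tr}G)^2}{\det G}=\frac{(2T^2+T+6)^2}{3T(T+2)} .$$
The axis ratio of the ellipse is below $\pi$ exactly when this quantity is below $(\pi+1/\pi)^2\approx11.97$. It equals $9$ for $T=1$ and $32/3$ for $T=2$. It exceeds $12$ for $T\ge3$, since then $2T^2+T+6\ge6(T+1)$. Hence, for all $T\ge3$, the optimal privacy is exactly $r^2/(\pi^2\lambda_{\min}(G))$. It is approached by a scalar $\cos^2$ perturbation of the initial state along its least observable direction. ♦

## 5 Discussion

Theorem 1 is also a statement about vibrating membranes. Averaging over permutations of $b$ shows that the ellipsoid (3) satisfies
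$$\sqrt{\lambda_1(\mathcal W)}\ \ge\ \frac{j_n}{n}\sum_{i=1}^n\frac1{a_i},$$
with equality for balls. The Faber–Krahn inequality gives only the geometric mean of the $1/a_i$ in place of the arithmetic mean. More generally, Appendix D shows that the fundamental frequency of $\{w:|Bw|<1\}$ extends to a unitarily invariant norm of the matrix $B$.

For diagonal deformations, the theorem of [6] says that $\{b>0:\omega(b)\le1\}$ is closed under coordinatewise geometric means. Theorem 1 says that it is closed under arithmetic means, which is stronger because $\omega$ is monotone. The result of [6] holds for all convex bodies, and Theorem 1 cannot. Indeed, the proof of convexity in Corollary 1 uses only the norm property, and that convexity fails for some symmetric bodies.

## 6 Conclusions and Future Work

Maximizing the Cramér–Rao bound with data-independent noise is a convex problem under an energy constraint and an NP-hard one under an amplitude constraint. Future work can consider $\ell_p$ balls with $2<p<\infty$. Theorem 1 applies to them, but it is left open whether the relaxation is exact there for the identity query.

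## Appendix A. A Useful Inequality

Here and in Appendices D and E, $\omega$ is the frequency of the unit ball of the appropriate dimension. Its value on the empty vector is $0$. Part (ii) below is a standard thin-domain estimate; compare [11].

**Lemma 1.** *(i) If $b=(b',b'')\ge0$ and $b''$ is nonempty, then*
$$\omega(b)\ge\omega(b')+\tfrac12|b''|_1 .$$
*The inequality is strict if $b>0$. It is an equality if $b''=0$.*

*(ii) If $b'>0$ is nonempty, then $\omega(b',\varepsilon)\le\omega(b')+\varepsilon/2+o(\varepsilon)$ as $\varepsilon\downarrow0$.*

*Proof.* (i) Take a normalized $u$ and put $\tau=\int|w''|^2u^2\in(0,1)$. The slice at $w''$ is a ball of radius $(1-|w''|^2)^{1/2}$. By scaling and Jensen's inequality,
$$\|\operatorname{diag}(b')\nabla'u\|^2\ge\omega(b')^2\int\frac{u^2}{1-|w''|^2}\ge\frac{\omega(b')^2}{1-\tau}.$$
Integration by parts gives
$$|b''|_1=-2\int u\,w''^\top\operatorname{diag}(b'')\nabla''u\le2\sqrt\tau\,\|\operatorname{diag}(b'')\nabla''u\|.$$
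Hence, by Cauchy–Schwarz,
$$\|\operatorname{diag}(b)\nabla u\|^2\ge\frac{\omega(b')^2}{1-\tau}+\frac{|b''|_1^2}{4\tau}\ge\Big(\omega(b')+\frac{|b''|_1}2\Big)^2 .$$
If $b>0$, apply this to the ground state. Jensen's inequality is strict when $b'$ is nonempty, and $\tau<1$ gives strictness otherwise. If $b''=0$, multiply a compactly supported trial function of $w'$ by a narrow bump in $w''$.

(ii) Let $u$ be the ground state for $b'\in\mathbb R^k$. Put $u_y(z)=\varrho^{-k/2}u(z/\varrho)$, where $\varrho=\sqrt{1-y^2}$. For a normalized $g\in C_c^\infty(\mathbb R)$, use the trial function $\varepsilon^{-1/4}g(y/\sqrt\varepsilon)u_y(z)$. Since $\|u_y\|=1$, the cross term in the $y$-derivative vanishes. Therefore
$$\omega(b',\varepsilon)^2\le\omega(b')^2+\varepsilon\int\big(g'^2+\omega(b')^2y^2g^2\big)dy+O(\varepsilon^2).$$
The infimum of the integral over $g$ is the harmonic oscillator energy $\omega(b')$. Taking square roots proves the claim. ∎

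## Appendix B. Proof of Theorem 1

The hard constraint is first replaced with a potential.

**Lemma 2.** *Let $F:\mathbb R^n\to\mathbb R$ be smooth, convex and nondecreasing in each variable, with bounded derivatives of every positive order. Suppose that $V(x)=F(x_1^2,\dots,x_n^2)\ge c|x|^2-c'$ with $c>0$. Then the lowest eigenvalue of $-\sum_ib_i^2\partial_i^2+V$ on $\mathbb R^n$ is a convex function of $b>0$.*

*Proof.* Rescaling the coordinates preserves the hypotheses. It therefore suffices to prove $\lambda''(0)\ge0$, where $\lambda(t)$ is the lowest eigenvalue for $b_i=\beta_i(t):=1+t\alpha_i$ and $\alpha\in\mathbb R^n$ is arbitrary. Let $\Lambda=\operatorname{diag}(\alpha)$ and
$$q_t(f)=\int\sum_i\beta_i^2(\partial_if)^2+Vf^2,\qquad f\in\mathcal H=\{f\in H^1(\mathbb R^n):|x|f\in L^2\}.$$
The eigenvalue is simple and isolated. Thus $\lambda(t)$ and the normalized ground state $U_t\in\mathcal H$ are analytic in $t$ [12]. By standard decay and regularity estimates, $u=U_0$ is a positive Schwartz function. Since $V$ is convex, $u$ is log-concave [5]. Write
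$$\rho=u^2=e^{-\varphi},\qquad H=D^2\varphi\succeq0,\qquad \mathcal L=\Delta-\nabla\varphi\cdot\nabla .$$

*Step 1: two identities.* One has $\rho H=2\nabla u\nabla u^\top-2uD^2u$. Taking the divergence and using $\Delta u=(V-\lambda(0))u$ gives $\operatorname{div}(\rho H)=-2\rho\nabla V$. Hence, for every smooth compactly supported field $z$,
$$\int\operatorname{Tr}(H\,Dz)\,\rho=2\int\nabla V\cdot z\,\rho. \tag{6}$$

Next let $\xi$ be a smooth field that is constant outside a compact set, and put $\delta\xi=\nabla\varphi\cdot\xi-\operatorname{div}\xi$. Direct differentiation gives
$$\xi\cdot\nabla\delta\xi=\xi^\top H\xi+\operatorname{Tr}((D\xi)^2)+\delta((D\xi)\xi).$$
The operator $\delta$ is the adjoint of $\nabla$ in $L^2(\rho)$. Integration therefore yields the Bochner identity
$$\int(\delta\xi)^2\rho=\int\big[\xi^\top H\xi+\operatorname{Tr}((D\xi)^2)\big]\rho. \tag{7}$$
No boundary terms appear, because $u$ is a Schwartz function.

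*Step 2: a trial path.* Fix $\psi\in C_c^\infty(\mathbb R^n)$, and set $v=\nabla\psi$ and $M=D^2\psi$. Let $X$ have density $\rho$. For small $t$, let $\rho_t$ be the density of $X+tv(X)$. Let $u_t^2$ be the density of
$$\operatorname{diag}(\beta(t))^{1/2}\big(X+tv(X)\big).$$
The path $u_t$ is smooth in $\mathcal H$, with $u_0=u$. Its energy is
$$E(t):=q_t(u_t)=\frac14\sum_i\beta_iJ(\rho_t)_{ii}+\int F(s(t))\,\rho,\qquad s_i(t)=\beta_i\,(x_i+tv_i)^2 .$$

Put $\xi_i=(I+tM)^{-1}e_i$ and $S_t=\mathrm{id}+tv$. For any test function $f$,
$$\int\partial_if\,\rho_t=\int\nabla(f\circ S_t)\cdot\xi_i\,\rho=\int(f\circ S_t)\,\delta\xi_i\,\rho .$$
Thus $\delta\xi_i=-(\partial_i\log\rho_t)\circ S_t$, and $J(\rho_t)_{ii}=\int(\delta\xi_i)^2\rho$.

Insert $\xi_i=e_i-tMe_i+t^2M^2e_i+O(t^3)$ into (7). The matrices $H$, $M$, $\Lambda$ and $D(Me_i)=\partial_iM$ are symmetric. So the coefficient of $t^2$ in the first term of $E$ is
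$$\frac14\int\Big[\sum_i\operatorname{Tr}((\partial_iM)^2)+3\operatorname{Tr}(MHM)-2\operatorname{Tr}(H\Lambda M)\Big]\rho .$$
Write $F_i=\partial_iF$ and $\dot s=s'(0)$, with the derivatives of $F$ evaluated at $s(0)$. The coefficient of $t^2$ in the second term is
$$\int\Big[\sum_iF_i\,(v_i^2+2\alpha_ix_iv_i)+\frac12\dot s^\top D^2F\,\dot s\Big]\rho .$$
Since $\partial_iV=2x_iF_i$, identity (6) with $z=\Lambda v$ gives
$$\int\operatorname{Tr}(H\Lambda M)\rho=4\int\sum_i\alpha_ix_iv_iF_i\,\rho .$$
The two terms of indefinite sign cancel, leaving
$$\frac{E''(0)}2=\int\Big[\frac14\sum_i\operatorname{Tr}((\partial_iM)^2)+\frac34\operatorname{Tr}(MHM)+\sum_iF_iv_i^2+\frac12\dot s^\top D^2F\,\dot s\Big]\rho\ \ge0. \tag{8}$$

*Step 3: the trial paths are rich enough.* Let $\mathcal D(f)=q_0(f)-\lambda(0)\|f\|^2\ge0$. Since $U_t$ lies in the kernel of the form $q_t-\lambda(t)$,
$$E(t)-\lambda(t)=q_t(u_t-U_t)-\lambda(t)\|u_t-U_t\|^2=t^2\,\mathcal D(\dot u_0-\dot U_0)+o(t^2).$$
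By (8), it remains to choose $\psi$ so that $\mathcal D(\dot u_0-\dot U_0)$ is arbitrarily small.

Differentiation gives
$$\dot u_0=-\tfrac12\Lambda x\cdot\nabla u-\tfrac14(\operatorname{Tr}\Lambda)u-\tfrac12u\,\mathcal L\psi,$$
and only the last term depends on $\psi$. The functions $uf$ with $f\in C_c^\infty$ are dense in $\mathcal H$, and $\mathcal D(uf)=\int|\nabla f|^2\rho$. Let $Y$ be the closure of $\{\nabla f:f\in C_c^\infty\}$ in $L^2(\rho)$. It suffices to show that the fields $\nabla\mathcal L\psi$ are dense in $Y$.

Suppose that $\zeta\in Y$ is orthogonal to all of them. The distribution $g=\rho^{-1}\operatorname{div}(\rho\zeta)$ satisfies $\operatorname{div}(\rho\nabla g)=0$, so it is smooth. For $\chi\in C_c^\infty$, testing this equation against $\chi^4g$ gives
$$\int|\nabla(\chi^2g)|^2\rho=4\int\chi^2g^2|\nabla\chi|^2\rho .$$
Consequently,
$$\|\chi g\|_{L^2(\rho)}^2=-\int\zeta\cdot\nabla(\chi^2g)\,\rho\le2\sup|\nabla\chi|\;\|\zeta\|_{L^2(\rho)}\|\chi g\|_{L^2(\rho)} .$$
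Letting $\chi\to1$ with $\sup|\nabla\chi|\to0$ shows that $g=0$. Then $\zeta$ is orthogonal to $Y$, so $\zeta=0$. ∎

To prove the theorem, let $F^{(k)}$ be a mollification of $k(h-1)_+$ that differs from it by at most $1/k$. It satisfies the hypotheses of Lemma 2. Fix $b>0$, and let $\lambda^{(k)}(b)$ be the corresponding eigenvalue. Clearly $\lambda^{(k)}(b)\le\omega(b)^2+1/k$.

The ground states $u_k$ are therefore bounded in $H^1$, and $\int(h(x_1^2,\dots,x_n^2)-1)_+u_k^2\to0$. A subsequence converges weakly in $H^1$ and strongly in $L^2$ to a normalized function vanishing outside $\overline{\mathcal W}$. As $\mathcal W$ is convex, this function lies in $H_0^1(\mathcal W)$. Lower semicontinuity gives $\lambda^{(k)}(b)\to\omega(b)^2$.

Hence $\omega^2$ is convex on the open orthant. The homogeneous function $\omega$ has convex sublevel sets there, so it is convex too. It is monotone and upper semicontinuous, so $\omega(b)=\lim_{t\downarrow0}\omega(b+t\mathbf 1)$ for $b\ge0$. Convexity thus extends to the closed orthant. Finally, $\omega$ depends only on the $|b_i|$, is nondecreasing in them, and is positive for $b\neq0$ by the one-dimensional Poincaré inequality. It is therefore a norm. ∎

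## Appendix C. Proof of Corollary 1

If $\mathcal W$ is quadratically convex, so is the constraint set in $\mathbb R^{nd}$. Let $\mathcal U$ be the set of $c\in\mathbb R^n$ for which some policy has $\operatorname{Tr}(J_{ii})/d^2\le c_i$ for all $i$. It is convex and closed under increasing coordinates. By Theorem 1, applied to vectors that are constant on each record,
$$N(b)=\Big(\inf_{c\in\mathcal U}\sum_ib_i^2c_i\Big)^{1/2}$$
is a norm. By separation, a positive $v$ lies in $\mathcal R_d$ if and only if $\sum_ib_i^2/v_i\ge N(b)^2$ for all $b$.

Write $N(b)=\max_{y\in\mathcal Y}y^\top b$, where $\mathcal Y$ is the dual unit ball. By Cauchy–Schwarz, the condition becomes $\sum_iy_i^2v_i\le1$ for all $y\in\mathcal Y$. These constraints are linear in $v$, so $\mathcal R_d$ is convex.

Conversely, let $K=\{(w_1^2,\dots,w_n^2):w\in\overline{\mathcal W}\}$. Independent ground-state noises on balls of radii $r_i$ give $d^2/\operatorname{Tr}(J_{ii})=\kappa_dr_i^2$. Thus $\kappa_dK\subseteq\mathcal R_d$.

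For $d\ge2$ and any policy, Jensen's inequality and integration by parts give
$$\frac{d-1}{\mathbb E|w_i|}\le\mathbb E\frac{d-1}{|w_i|}=-2\int u\,\frac{w_i}{|w_i|}\cdot\nabla_iu\le\sqrt{\operatorname{Tr}(J_{ii})}.$$
The vector $(\mathbb E|w_i|)_i$ lies in $\overline{\mathcal W}$. Hence $\mathcal R_d\subseteq(d/(d-1))^2K$. It follows that $\mathcal R_d\to K$ in Hausdorff distance. If all $\mathcal R_d$ are convex, so is $K$. ∎

## Appendix D. Proof of Theorem 2

Let $A=\operatorname{diag}(a)$, and let $\sigma(B)$ list the singular values of $B$ in nonincreasing order. Two results of von Neumann are used; see [13].

- One has $\operatorname{Tr}(BA)\le a^\top\sigma(B)$. Equality implies $A=UAV^\top$ and $B^\top=U\operatorname{diag}(\sigma(B))V^\top$ for some orthogonal $U,V$.
- A norm on $\mathbb R^n$ that is invariant under permutations and sign changes, composed with $\sigma$, is a norm on matrices.

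By rotation invariance, $\inf_u\|B\nabla u\|=\omega(\sigma(B))$ on the unit ball.

*Part (i).* Write $w=Az$. Let $z$ have density $u^2$ on the unit ball and Fisher matrix $J_z$. The objective is $p=\operatorname{Tr}(AJ_z^{-1}A)$. For $B=AJ_z^{-1}$ one has $\operatorname{Tr}(BA)=4\|B\nabla u\|^2=p$. Therefore
$$p=\frac{(\operatorname{Tr}BA)^2}{4\|B\nabla u\|^2}\le\frac{(a^\top\sigma(B))^2}{4\omega(\sigma(B))^2}. \tag{9}$$
Conversely, let $u$ be the ground state for some $b>0$. Cauchy–Schwarz for the trace gives
$$(a^\top b)^2\le\operatorname{Tr}\big(\operatorname{diag}(b)J_z\operatorname{diag}(b)\big)\operatorname{Tr}(AJ_z^{-1}A)=4\omega(b)^2p. \tag{10}$$
By (9), (10) and continuity, $a^\top b\le2\sqrt P\,\omega(b)$ for all $b\ge0$, with equality at every solution of (4).

Let $b$ be such a solution. If $b_i>0$, apply Lemma 1(i) to the positive entries of $b$. This gives
$$a^\top b=2\sqrt P\,\omega(b)>2\sqrt P\,\omega(b-b_ie_i)+\sqrt P\,b_i\ge a^\top b+(\sqrt P-a_i)b_i ,$$
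so $a_i^2>P$. If $b_i=0$, Lemma 1(ii) gives
$$a^\top b+\varepsilon a_i\le2\sqrt P\,\omega(b+\varepsilon e_i)\le a^\top b+\varepsilon\sqrt P+o(\varepsilon),$$
so $a_i^2\le P$. Every solution thus satisfies (5) and has support $\{1,\dots,k\}$. In particular, $P=P_k$.

Suppose that there are two solutions. By Theorem 1, $\omega$ is constant on the segment joining them. It is analytic on the open orthant of $\mathbb R^k$ [12], so it remains constant when the segment is prolonged within that orthant. The prolonged segment is bounded, because $a^\top b=1$ on it. Its endpoint is then a solution with smaller support, which contradicts (5).

*Part (ii).* If $a_n^2>P$, then $b^*>0$, and its ground state attains $P$ by (10).

Conversely, suppose that a policy attains $P$. Then (9) is an equality, and $\sigma(B)=Pb^*$. Since $B$ is invertible, $b^*>0$, and so $a_n^2>P$. In the equality case of the trace inequality, uniqueness of the polar decomposition of $A$ gives $U=V$. Hence $U$ commutes with $A$.

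By uniqueness and symmetry, $b_i^*=b_j^*$ whenever $a_i=a_j$. So $U$ also commutes with $\operatorname{diag}(b^*)$, and $B=P\operatorname{diag}(b^*)$. Equality in the denominator of (9) now forces $u$ to be the ground state for $b^*$. Returning to the variable $w$ gives the stated operator.

Finally, $P\ge P_{n-1}$, so $a_n^2>P$ implies $a_n^2>P_{n-1}$. If $a_n^2\le P$, then $k<n$ and $P_{n-1}=P\ge a_n^2$.

*Part (iii).* For a matrix $B$, let $\Omega(B)$ be the infimum of $\|B\nabla f\|$ over normalized $f\in H_0^1(\mathcal W)$. Then $\Omega(B)=\omega(\sigma(BA^{-1}))$, which is a norm by Theorem 1.

Let $u$ satisfy (1), and put $J=J(u^2)$ and $p=\operatorname{Tr}(J^{-1})$. A positive eigenfunction is a ground state, so $\Omega(J^{-1})=\|J^{-1}\nabla u\|=\sqrt p/2$. For $t>0$, the triangle inequality gives
$$t\,\Omega(B)\ge\Omega(J^{-1})-\|(J^{-1}-tB)\nabla u\|=\tfrac12\sqrt p-\tfrac12\sqrt{p-2t\operatorname{Tr}B+O(t^2)} .$$
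Hence $\Omega(B)\ge\operatorname{Tr}B/(2\sqrt p)$ for every $B$.

Take another policy $\tilde u^2$ with value $\tilde p$, and set $B=J(\tilde u^2)^{-1}$. Then
$$\sqrt{\tilde p}/2=\|B\nabla\tilde u\|\ge\Omega(B)\ge\tilde p/(2\sqrt p),$$
that is, $\tilde p\le p$. ∎

## Appendix E. Proofs of Corollaries 2 and 3

*Corollary 2(i).* The first eigenfunction of the Laplacian on the ball is radial. Its Fisher matrix is therefore $4j_n^2I/(nr^2)$, and it satisfies (1). Apply Theorem 2(iii).

*Corollary 2(ii).* In the variable $z=A^{-1}w$, Problem 2 is solved by the ground state $u$ for $(1/a_i)_i$. Suppose that it also solves Problem 1. Then $u$ is the ground state for $b^*>0$ as well.

Put $c_i=(b_i^*)^2-\vartheta/a_i^2$, where $\vartheta=\min_i(a_ib_i^*)^2$. Then $c\ge0$ has a zero entry, and $-\sum_ic_i\partial_i^2u=\mu u$ for a constant $\mu$. Suppose that $c\ne0$, and fix the coordinates with $c_i=0$. On the resulting ball, of radius $\varrho$, the function $u$ is a positive Dirichlet eigenfunction. So $\mu=\omega(\sqrt c)^2/\varrho^2$ for every $\varrho\in(0,1)$, which is impossible.

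Thus $b^*$ is proportional to the nondecreasing vector $(1/a_i)_i$. But $b^*=\sigma(B)/P$ is nonincreasing, so all $a_i$ are equal. The converse is part (i).

*Corollary 2(iii).* Since $P_1=1/\pi^2$, the first two claims follow from Theorem 2(ii). For the solution of Problem 2, put $\tau=\mathbb Ew_1^2$. Slicing as in Lemma 1, and the triangle inequality for $\omega$, give
$$\frac{\pi^2}{4\varepsilon^2(1-\tau)}\le\omega(1,1/\varepsilon)^2\le\frac{\pi^2}4\Big(1+\frac1\varepsilon\Big)^2 .$$
Hence $\tau\le2\varepsilon$. By the Cramér–Rao inequality, $\operatorname{Tr}(J^{-1})\le\mathbb E|w|^2\le2\varepsilon+\varepsilon^2$. ∎

*Corollary 3.* The $k$-dimensional ellipsoid contains a ball of radius $a_k$, so $P_k\ge\kappa_ka_k^2$. Also $\kappa_k\le1$, by Lemma 1(i) with $b'$ empty. Split $b\ge0$ after its $k$-th entry. Then
$$a^\top b\le2\sqrt{P_k}\,\omega(b')+a_k|b''|_1\le2\sqrt{P_k/\kappa_k}\,\big(\omega(b')+\tfrac12|b''|_1\big)\le2\sqrt{P_k/\kappa_k}\,\omega(b).$$
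This proves $P\le P_k/\kappa_k$.

Given $\varepsilon$, choose $k$ with $\kappa_k\ge1-\varepsilon/3$, or take $k=n$ if $n$ is smaller. As a function of $(a_1,\dots,a_k)$, $\sqrt{P_k}$ is homogeneous, Lipschitz and at least $a_1/\pi$. It can thus be read to the required accuracy from a finite table that depends only on $\varepsilon$. The semi-axes come from the eigenvalues of a rational symmetric matrix, which can be approximated in polynomial time. ∎

## Appendix F. Proof of Theorem 3

For a policy on the box, put $S=\pi^2J^{-1}$. Then $\pi^2P=\sup\operatorname{Tr}(QS)$, and (2) gives $S_{ii}\le1$.

*Part (i).* Nesterov's theorem [14] states that $\operatorname{Tr}(QS)\le(\pi/2)\mathcal M$ whenever $Q,S\succeq0$ and $S_{ii}\le1$. This is the upper bound.

For the lower bound, fix $s\in\{\pm1\}^n$. Let $w=\tau s+w^\perp$, where $\tau$ is compactly supported in $(-1,1)$ with information arbitrarily close to $\pi^2$, and $w^\perp$ is a small independent noise orthogonal to $s$. Then $s^\top Js$ equals the information of $\tau$. The bound follows from $J^{-1}\succeq ss^\top/(s^\top Js)$.

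For diagonal $Q$, one has $\operatorname{Tr}(QS)\le\operatorname{Tr}Q$, and the product policy has $S=I$.

*Part (ii).* The next lemma shows that nearly optimal diagonal entries force $S_{ij}$ close to $0$ or $\pm1$. These are the values at which the rounding of [15] loses nothing.

**Lemma 3.** *For every $\eta>0$ there is $L$ such that, in every dimension, every policy on the box satisfies*
$$\Big|S_{ij}-\frac2\pi\arcsin S_{ij}\Big|\le\eta+L\,(2-S_{ii}-S_{jj}),\qquad i\ne j .$$

*Proof.* Otherwise there is a sequence of policies whose $2\times2$ submatrices of $S$ converge to
$$R=\begin{pmatrix}1&r\\r&1\end{pmatrix},\qquad 0<|r|<1 .$$
By (2), the two-dimensional marginals $u_k^2$ satisfy $J(u_k^2)\preceq\pi^2R^{-1}+o(1)I$. A subsequence of $u_k$ converges weakly in $H_0^1((-1,1)^2)$ and strongly in $L^2$. The limit $u$ is normalized and has $J(u^2)\preceq\pi^2R^{-1}$. Testing against the two columns of $R$ gives
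$$\|(\partial_1+r\partial_2)u\|\le\pi/2,\qquad\|(r\partial_1+\partial_2)u\|\le\pi/2 .$$

Parametrize the line $w_2-rw_1=\nu$ by $w_1$. It meets the square in an interval of length at most $2$, and of length less than $2$ if $|\nu|>1-|r|$. The first inequality therefore forces equality in the Poincaré inequality of $(-1,1)$ on almost every such line. Extending $u$ by zero, it follows that
$$u=f(w_2-rw_1)\cos(\pi w_1/2)\quad\text{a.e. on }\{|w_1|<1\},$$
where $f$ vanishes outside an interval of length $2(1-|r|)$. In the same way,
$$u=g(w_1-rw_2)\cos(\pi w_2/2)\quad\text{a.e. on }\{|w_2|<1\}.$$

By Fubini's theorem, there is $\tau$ with $g(\tau)\neq0$ such that both formulas hold almost everywhere on the segment $\{(\tau+rt,t):|t|<1\}$, which lies in the square. The second formula makes $u$ nonzero almost everywhere on this segment. Along it, $w_2-rw_1=(1-r^2)t-r\tau$ sweeps an interval of length $2(1-r^2)>2(1-|r|)$. This contradicts the first formula. ∎

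By [16], there is $\delta_0\in(0,1)$ such that estimating the maximum cut with relative error $\delta_0$ is NP-hard for graphs of degree at most three. Take such a graph with $n$ vertices, none of them isolated, $m$ edges and maximum cut $c^*$. Then $n\le2m\le4c^*$.

Put $\eta=\delta_0/2$. Choose an integer $L\ge1/\theta$ for which Lemma 3 holds, and define $Q\succ0$ by
$$z^\top Qz=3L|z|^2-\sum_{\text{edges }ij}z_iz_j .$$
Then $\mathcal M=3Ln-m+2c^*$.

Given a policy, raise the diagonal entries of $S$ to $1$. Let $s$ be the sign vector of a centered Gaussian vector with the resulting covariance. Then $\mathbb E\,s_is_j=(2/\pi)\arcsin S_{ij}$. Summing Lemma 3 over the edges and using the degree bound gives
$$\operatorname{Tr}(QS)\le3Ln-\sum_{\text{edges }ij}\mathbb E\,s_is_j+\eta m\le\mathcal M+\eta m .$$
Together with part (i), this yields
$$\mathcal M\le\pi^2P\le\mathcal M+\eta m\le(6L+2)m .$$
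An estimate of $P$ with relative error $\varepsilon'=\eta/(6L+2)$ therefore determines $\mathcal M$ within $2\eta m$. It thus determines $c^*$ within $\eta m\le\delta_0c^*$.

It remains to produce a rational query. The matrix $Q/(3L)$ is within $1/(2L)$ of the identity. Let $C$ be a truncation of the binomial series for $(Q/(3L))^{-1/2}$. It is rational and within $1/(2L)\le\theta$ of the identity. A number of terms independent of the graph places $3L(CC^\top)^{-1}$ between $(1-\varepsilon'/3)Q$ and $(1+\varepsilon'/3)Q$. Since $P$ is monotone and homogeneous in $Q$, the theorem follows with $\varepsilon=\varepsilon'/3$. ∎

## Appendix G. Proof of Proposition 1

Write $w=\Psi z+\Psi_\perp z'$, where the columns of $\Psi_\perp$ are an orthonormal basis of the orthogonal complement of the range of $\Psi$. The constraint becomes $z^\top Gz+|z'|^2<r^2$. The matrix $\mathcal I$ is the $z$-block of the Fisher matrix of $(z,z')$.

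The marginal $\gamma_1$ of $z$ is a policy on the stated ellipsoid, and $J(\gamma_1)\preceq\mathcal I$ by (2). Hence $\operatorname{Tr}(\mathcal I^{-1})\le P$. Conversely, take a nearly optimal compactly supported policy for $z$ and a sufficiently small independent $z'$. Then $\mathcal I=J(\gamma_1)$, so the supremum equals $P$. ∎
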